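# Limits of Open-World Recommendation: A Sharp Threshold for One-Pass Collaborative Filtering with Balanced Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive recommenders aim to absorb new users and items without being retrained. We study how much data this requires. There are $n$ users and $n$ items with independent hidden types, and ratings arrive on uniformly random pairs. We assume *balance*: the user's type alone, or the item's type alone, does not affect the law of a rating. A one-pass model keeps $b$ bits per entity and $b$ shared bits, and receives $K$ bits from pretraining. On each rating it accesses only the shared state and the two entities involved. Its computation is otherwise unrestricted.

We prove that after $\Delta$ ratings per entity, its advantage over type-blind prediction is at most $\mathrm{poly}(q,b,\Delta,\log n)\sqrt{(K+1)e^{\lambda^2\Delta}/n}$ for any loss in $[0,1]$. Here $1/q$ is the smallest type probability and $\lambda$ is a spectral parameter of the rating model.

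Now take a fixed binary model that does not depend on identities, $n^{o(1)}$-bit states, and $n^\alpha$ pretrained key users with $\alpha<1$. Then a constant advantage first becomes possible at $(1-\alpha+o(1))\ln n/\lambda^2$ ratings per entity, and a rank-one factorization attains this threshold. We also give a small neural decoder for which polynomial-time retraining needs $O(\log n)$ ratings per entity, while one-pass models with $n^c$-bit states and $K\le\sqrt n$ need $n^{\Omega(1)}$, for an absolute constant $c>0$.

## 1. Introduction

Recommender systems serve populations that keep changing. Collaborative filtering (CF) represents each user and item by a latent factor and fits all factors jointly to the observed ratings. Such a fit is transductive: to benefit fully from new entities and ratings, one solves the joint problem again.

Wu et al. (2021a) identified two competing demands on such systems. First, *a model should be as expressive as one with freely fitted factors*. Second, *it should serve new users immediately, without retraining*. Their framework, IDCF, pretrains on a set of key users and computes other users' representations from the result. They prove that it can represent whatever matrix factorization (MF) can, under a rank condition. They also propose the same principle for other backbones and for new entities in general.

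That result says that good representations exist. It leaves open whether an update rule can find them when the newcomers, both users and items, far outnumber the pretrained core. We therefore ask: *How many ratings does a recommender need if it is never retrained, and how much can a better architecture or a larger key set help?*

In this paper, we study this question for uniformly random streams from balanced models with finitely many latent types. We consider every model that processes each rating once and updates only shared parameters and the states of the two entities involved. Our contributions are as follows.

1) We bound the advantage of all such models in terms of one spectral parameter $\lambda$. The bound holds for any finite rating scale and uses no hardness assumption. It depends only polynomially on the state size.

2) We obtain a sharp threshold for fixed binary models that do not depend on identities, with $n^{o(1)}$-bit states. With $K=n^\alpha$ key users and $\alpha<1$, personalization begins at $(1+o(1))\ln(n/K)/\lambda^2$ ratings per entity. A rank-one MF update attains this point, so no architecture in the class begins earlier to first order.

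3) We show that giving up retraining can be exponentially costly in the embedding dimension. For a parity decoder with $2d$-dimensional embeddings, polynomial-time retraining needs $O(d)$ ratings per entity. One-pass models need $\Omega(2^d\log n)$, provided $2^d$ and the state size are at most a small power of $n$, and pretraining supplies at most $\sqrt n$ bits.

## 2. Background

There are $n\ge3$ users and $n$ items. Each entity $v$ has a hidden type $\theta_v\sim\pi_v$, independently of the others. Every atom of every $\pi_v$ has mass at least $1/q$, where $q\ge2$, and the type sets are finite. At step $t$, a fresh uniform pair $(u_t,i_t)$ arrives. Its rating is drawn from a known law $P_{u_ti_t}(\cdot\mid\theta_{u_t},\theta_{i_t})$ on a finite set. After $\Delta n$ steps, each entity has $\Delta$ ratings on average.

The rating model is **balanced** if there are laws $P^0_{ui}$ such that
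$$
\mathbb E_{y\sim\pi_i}P_{ui}(r\mid x,y)=P^0_{ui}(r)\ \ \text{for all }x,\qquad
\mathbb E_{x\sim\pi_u}P_{ui}(r\mid x,y)=P^0_{ui}(r)\ \ \text{for all }y .
$$
Balance isolates the collaborative part of the problem, since an entity's average rating reveals nothing about its type. For example, a click probability $m+\mathbf p^\top\mathbf q$ with mean-zero embeddings is balanced. Known biases and side features can enter through the dependence on $(u,i)$.

On the support of $P^0_{ui}$, define
$$
f_{uir}(x,y)=\frac{P_{ui}(r\mid x,y)}{P^0_{ui}(r)}-1,\qquad (F_{uir}h)(x)=\mathbb E_{y\sim\pi_i}f_{uir}(x,y)h(y).
$$
Thus $F_{uir}$ maps $L^2(\pi_i)$ to $L^2(\pi_u)$. We write $\mathbb E_u,\mathbb E_i$ for uniform averages and $\mathbb E_r$ for expectation under $P^0_{ui}$. The **spectral parameter** is
$$
\lambda^2=\max\Big\{\max_i\big\|\mathbb E_u\mathbb E_rF_{uir}^*F_{uir}\big\|,\ \max_u\big\|\mathbb E_i\mathbb E_rF_{uir}F_{uir}^*\big\|\Big\}. \tag{1}
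$$
The kernel $1+f_{uir}$ is nonnegative with unit marginals. Hence $\|F_{uir}\|\le1$ and $\lambda\le1$.

A model is **homogeneous** if users share one prior, items share one prior, and $P_{ui}$ does not depend on $(u,i)$. Suppose it is also balanced, with ratings in $\{0,1\}$ of mean $m\in(0,1)$. Put
$$
\bar r=\frac{r-m}{\sqrt{m(1-m)}},\qquad f(x,y)=\mathbb E[\bar r\mid x,y].
$$
Then $f_{uir}=\bar rf$, and $\lambda$ is the largest singular value of $f$ with respect to the priors.

For a loss $\ell$ with values in $[0,1]$, the best type-blind risk is $\mathcal L_0=\mathbb E_{u,i}\inf_{\hat r}\mathbb E_r\ell(\hat r,r)$. The **advantage** of a learner after $t$ ratings is
$$
\mathrm{Adv}_t=\mathcal L_0-\mathbb E\,\ell(\hat r_{t+1},r_{t+1}).
$$

## 3. Methodology

### 3.1 One-Pass Inductive Models

A **one-pass model with $b$-bit states** keeps a state $s_v\in\{0,1\}^b$ for each entity and a shared state $g\in\{0,1\}^b$. On the pair $(u,i)$ at step $t$, it predicts from $(t,u,i,s_u,s_i,g)$. It then sees the rating and replaces $s_u,s_i,g$ by functions of the same inputs and the rating.

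These functions and the initial states are arbitrary. They may depend on the rating model and on an unlimited random seed independent of the data. We consider two scenarios.

**Scenario I: Cold start.** Nothing is known about the hidden types. We set $K=0$.

**Scenario II: Pretrained core.** The rules and initial states may also depend on $K$ bits of *advice*, an arbitrary function of the hidden types and the seed. For example, the exact type of a key user costs at most $\lceil\log_2q\rceil$ bits.

The class includes online gradient descent on embedding tables with a shared neural decoder. It also includes recurrent memory updates, encoders of histories cached in the state, and attention over frozen key users. It excludes replaying old ratings to their endpoints and fetching the current states of other entities.

### 3.2 A Limit for All Architectures

An entity does not know whom it will meet next, so a small state can say little that is specific to its next partner. What it says about its own type reaches that partner through the operators $F_{uir}$. The following theorem makes this precise.

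**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider a balanced rating model, a loss in $[0,1]$, and a one-pass model with $b$-bit states, $b\ge1$, and $K$ bits of advice. For every $\Delta\ge1$ and $t\le\Delta n$,*
$$
\mathrm{Adv}_t\le C\,(qb\Delta\ln n)^C\sqrt{\frac{(K+1)\,e^{\lambda^2\Delta}}{n}} . \tag{2}
$$

The total memory may exceed the size of the whole data set. The obstruction comes from which parts of it can be accessed at each step.

The proof tracks how well any fixed rule can guess an entity's type from its state. We bound the performance of such a rule after an update by that of a limited family of rules before the update. All proofs are in Appendix A.

### 3.3 Matrix Factorization Model

Consider a homogeneous balanced binary model. Let $\phi$ and $\chi$ be unit top singular functions of $f$ on the user and item sides. Give each entity one scalar $z_v$.

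With $K$ key users of known type, start with $z_u=\sqrt{n/K}\,\phi(\theta_u)$ for those users and zero elsewhere. Without advice, take $K=1$ in what follows and start one arbitrary user at $\sqrt n$. On each rating, update simultaneously
$$
z_u\leftarrow z_u+\lambda\bar r\,z_i,\qquad z_i\leftarrow z_i+\lambda\bar r\,z_u. \tag{3}
$$
This is the gradient step for rank-one MF under squared loss with its cubic term dropped, a form of Oja's rule (Oja, 1982). After $T_1=\lfloor n\lambda^{-2}\ln(c_0n/K)\rfloor$ steps, stop updating and predict
$$
\hat r=m+\sqrt{m(1-m)}\;\frac{c_1K}{n}\,z_uz_i,\qquad\text{clipped to }[0,1]. \tag{4}
$$

**Theorem 2.** *Fix a homogeneous balanced binary model with $\lambda>0$, and use the squared loss. There are constants $c_0,c_1,c_2>0$, depending only on the model, such that the following holds for $1\le K=o(n)$ and all large $n$. The rule (3)–(4) can be run with $O(\log n)$-bit states, and*
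$$
\mathrm{Adv}_t\ge c_2\qquad\text{for all }t\ge\frac{n\ln(n/K)}{\lambda^2}.
$$

Theorems 1 and 2 meet, including the leading constant.

**Corollary 1.** *Fix a model and loss as in Theorem 2, and constants $0\le\alpha<1$ and $x>0$. Give the learner the types of $\lceil n^\alpha\rceil$ key users, and let $t=\lfloor xn\ln n\rfloor$.*

- *If $x<(1-\alpha)/\lambda^2$, every one-pass model with $n^{o(1)}$-bit states has $\mathrm{Adv}_t\le o(1)$.*
- *If $x>(1-\alpha)/\lambda^2$, the rule (3)–(4) has $\mathrm{Adv}_t\ge c_2$ for large $n$.*

*Without key users, the same statements hold with $\alpha=0$.*

Indeed, in the first case the right side of (2) is $n^{(\alpha+\lambda^2x-1)/2+o(1)}$. Pretraining therefore helps only through the logarithm of the size of the key set. Halving the cold-start threshold takes $n^{1/2+o(1)}$ key users.

### 3.4 The Cost of Not Retraining

Let $n$ be a multiple of $2^d-1$. Give each entity a public tag $\mathbf a_v\in\mathbb F_2^d\setminus\{0\}$, with all tags equally frequent on each side. Hidden types are uniform on $\mathbb F_2^d$. The **parity model** is
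$$
r_{ui}=\mathbf p_u^\top\mathbf q_i\bmod2,\qquad\mathbf p_u=(\theta_u,\mathbf a_u),\quad\mathbf q_i=(\mathbf a_i,\theta_i).
$$
A ReLU network with one hidden layer of width $O(d)$ computes this rating from $\mathbf p_u\odot\mathbf q_i$.

**Theorem 3.** *In the parity model:*

*(a) A polynomial-time learner that stores the first $\lfloor\Delta n\rfloor$ ratings, and has no advice, mispredicts the next one with probability at most $2d/\Delta$.*

*(b) There is an absolute constant $c>0$ such that the following holds as $n\to\infty$. Suppose $2^d\le n^c$, $b\le n^c$ and $K\le\sqrt n$. After any $t\le\frac14(2^d-1)\,n\ln n$ ratings, every one-pass model mispredicts the next one with probability at least $\frac12-o(1)$.*

When $2^d$ is of order $n^c$, the gap is $O(\log n)$ against $n^{\Omega(1)}$ ratings per entity. So there is no general conversion of a neural CF backbone into a one-pass model whose state size, advice and data overhead are all polynomial in $d$ and $\log n$.

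## 4. Comparison with Existing Works

**Inductive and Streaming Recommendation.** Wu et al. (2021a) prove a capacity theorem and a generalization bound for query users. Memory-based models such as JODIE (Kumar et al., 2019) and TGN (Rossi et al., 2020) update entity states at each event, and their memory updates motivate Section 3.1. Garcia and Clayton (2026) study retrain-free recommendation through sketches. These works do not give lower bounds over all update rules.

**Online Matrix Completion.** Hazan et al. (2012) obtain near-optimal regret on adversarial streams by updating a global matrix. Jin et al. (2016) analyze two-row gradient updates from a warm start. Ben Arous et al. (2021) explain the logarithmic time that online gradient descent needs to leave an uninformative initialization. Becchetti et al. (2018) detect communities by pairwise averaging. The mechanism behind Theorem 2 is familiar from this line of work, and its role here is to show that Theorem 1 is sharp.

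**Local Algorithms for Block Models.** The quantity $1/\lambda^2$ is the Kesten–Stigum point of the binary model (Kesten and Stigum, 1966; Heimlicher et al., 2012). It is conjectured to limit efficient offline inference (Decelle et al., 2011).

The closest lower bound that we know is by Wu et al. (2021b), for bounded-radius streaming algorithms on block models of constant degree. Kanade et al. (2016) study local algorithms with a few revealed labels. Celentano et al. (2020) bound first-order methods run for a fixed number of iterations. Such arguments use tree approximations. In our stream an entity's causal past has roughly $e^\Delta$ members, so it stops being a tree by $\Delta\approx\ln n$. Theorem 1 continues to $\ln n/\lambda^2$, which is a power of $n$ in Theorem 3.

**Memory-Bounded Learning.** Raz (2016) and Garg et al. (2018) prove sample lower bounds for parity and related problems when total memory is small. In Theorem 3 the total memory can hold all the ratings that retraining needs. Our use of a small sample of users to limit a family of tests is borrowed from dense graph property testing (Goldreich et al., 1998).

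## 5. Further Discussion

**What Retraining Achieves.** A learner that stores everything pays no factor $\ln n$. The hidden types have entropy at most $2n\ln q$, and given the types the observations are i.i.d. The information that an observation adds is therefore nonincreasing in time. Hence the posterior prediction after $\lfloor\Delta n\rfloor$ ratings is within expected KL divergence $2\ln q/\Delta$ of the true rating law. This standard argument ignores computation, whereas Theorem 3(a) runs in polynomial time.

**Scope.** IDCF as published pretrains the whole item catalog. This corresponds to $K$ of order $n$ or more, where (2) says nothing. Our results concern growth far beyond the pretrained core.

Balance is also essential, because informative average ratings can start learning sooner. Finally, Theorem 2 gives a constant advantage, which need not be the accuracy of a learner that knows all types.

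## 6. Conclusions and Outlook

We have bounded the accuracy of all one-pass inductive models on uniformly random streams from balanced latent-type models. For fixed homogeneous binary models and $n^{o(1)}$-bit states, the bound locates the onset of personalization exactly to first order, and rank-one factorization attains it. For a parity decoder, retraining saves a factor exponential in the embedding dimension.

We leave open the sharp constant for general rating scales, the full accuracy curve above the threshold, and the effect of a bounded number of replays.

## References

Becchetti, L., Clementi, A., Manurangsi, P., Natale, E., Pasquale, F., Raghavendra, P., and Trevisan, L. Average whenever you meet: Opportunistic protocols for community detection. *ESA*, 2018.

Ben Arous, G., Gheissari, R., and Jagannath, A. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

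Celentano, M., Montanari, A., and Wu, Y. The estimation error of general first order methods. *COLT*, 2020.

Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

Garcia, H. J. and Clayton, N. Mutable low-rank sketches for retrain-free recommendation. arXiv:2607.15242, 2026.

Garg, S., Raz, R., and Tal, A. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *JACM*, 1998.

Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

Heimlicher, S., Lelarge, M., and Massoulié, L. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

Jin, C., Kakade, S. M., and Netrapalli, P. Provable efficient online matrix completion via non-convex stochastic gradient descent. *NeurIPS*, 2016.

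Kanade, V., Mossel, E., and Schramm, T. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.

Kesten, H. and Stigum, B. P. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

Kumar, S., Zhang, X., and Leskovec, J. Predicting dynamic embedding trajectory in temporal interaction networks. *KDD*, 2019.

Oja, E. A simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.

Raz, R. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

Rossi, E., Chamberlain, B., Frasca, F., Eynard, D., Monti, F., and Bronstein, M. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.

Wu, Q., Zhang, H., Gao, X., Yan, J., and Zha, H. Towards open-world recommendation: An inductive model-based collaborative filtering approach. *ICML*, 2021a.

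Wu, Y., et al. Streaming belief propagation for community detection. *NeurIPS*, 2021b.

# Appendix

## A. Proofs in Section 3

### A.1 Proof of Theorem 1

Fix the seed and one advice string. Until the last step, we study the deterministic model obtained by hard-wiring both, run on types drawn from their priors. Put
$$
T=\lfloor\Delta n\rfloor,\quad\varepsilon=\frac1{13\Delta},\quad\mu=1+\lambda^2+13\varepsilon,\quad a_*=\frac{\varepsilon^8}{4q^5},\quad k=\Big\lceil\frac{2q^3}{\varepsilon^2}\Big\rceil,\quad M=(nq2^b)^{k+2}.
$$
Balance gives $0\le1+f_{uir}\le q$. Hence, for all $x,y$,
$$
\mathbb E_rf_{uir}(x,y)=0,\qquad\mathbb E_rf_{uir}(x,y)^2\le q. \tag{5}
$$
Also $|h(x)|\le\sqrt q\,\|h\|$ for every $h\in L^2(\pi_v)$.

**Tests.** Let $H_v$ be the mean-zero subspace of $L^2(\pi_v)$. A *user test* $\psi$ is a nonrandom assignment of a function $\psi(u,s)\in H_u$ to each user $u$ and state $s$. With $\psi_u=\psi(u,s_u(t))$, its *score* at time $t$ is
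$$
\mathrm{sc}_t(\psi)=\mathbb E_u\big[2\psi_u(\theta_u)-\|\psi_u\|^2\big].
$$
Item tests are defined in the same way. By the symmetry of (1), it suffices to prove each lemma below for user tests.

Let $e_x=\mathbf 1_x/\pi_u(x)-1$. Then $\|e_x\|^2\le q$, and for $h\in H_u$,
$$
2h(x)-\|h\|^2=\|e_x\|^2-\|e_x-h\|^2 .
$$
So every score is at most $q$. Moreover, projecting the values of a test onto the ball of radius $\sqrt q$ never decreases its score. We call a test *bounded* if its values lie in this ball.

Let $\mathcal F_\tau$ be generated by all types and the first $\tau$ steps. For a bounded user test, put $\psi'=\psi(u_\tau,s_{u_\tau}(\tau))$ and
$$
D_\tau(\psi)=\mathbb E\big[2\psi'(\theta_{u_\tau})-(1-\varepsilon)\|\psi'\|^2\,\big|\,\mathcal F_{\tau-1}\big]\le2q .
$$

**Lemma 1.** *For each bounded test $\psi$ and step $\tau$, there is a nonrandom family of at most $M$ tests with the following property. If $0\le a\le a_*$ and all of them have score at most $a$ at time $\tau-1$, then $D_\tau(\psi)\le\mu a$.*

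*Proof.* Let $\kappa=1+3\varepsilon$ and $\gamma=(1-\varepsilon)/\kappa$. Put $\psi_{uir}=\gamma\psi(u,s')$, where $s'$ is the state that step $\tau$ assigns to $u$ on input $(u,i,s_u,s_i,g,r)$. We suppress the dependence on $s_u,s_i,g$. Define
$$
A_{ui}=\mathbb E_r\psi_{uir},\qquad B_{uir}=\psi_{uir}-A_{ui},\qquad G_{uir}=B_{uir}-\tfrac\kappa2\|\psi_{uir}\|^2,
$$
$$
W_{ui}(x,y)=\mathbb E_r\big[G_{uir}(x)f_{uir}(x,y)\big].
$$
Let $Q_{ui}=\mathbb E_r\|\psi_{uir}\|^2\le q$, $Q_i=\mathbb E_uQ_{ui}$ and $Q=\mathbb E_iQ_i$. Then $Q=\mathbb E_{u,i}\|A_{ui}\|^2+\mathbb E_{u,i,r}\|B_{uir}\|^2$.

The true rating law has density $1+f_{uir}(\theta_u,\theta_i)$ with respect to $P^0_{ui}$. The first identity in (5) therefore gives
$$
\gamma D_\tau(\psi)=2\,\mathbb E_{u,i}A_{ui}(\theta_u)+2\,\mathbb E_{u,i}W_{ui}(\theta_u,\theta_i)-\kappa Q. \tag{6}
$$
Since $\kappa\le2$, we have $\mathbb E_r\|G_{uir}\|^2\le2qQ_{ui}$. By Cauchy–Schwarz and (5),
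$$
\|W_{ui}(\cdot,y)\|^2\le2q^2Q_{ui},\qquad W_{ui}(x,y)^2\le2q^3Q_{ui}. \tag{7}
$$
Balance gives $W_{ui}(x,\cdot)\in H_i$.

Put $\eta=\varepsilon^2/(2q^{5/2})$. For every possible value of $g$, the family contains:

1. the user tests $(u,s_u)\mapsto A_{ui}$, for every possible $(i,s_i)$;
2. the user tests $(u,s_u)\mapsto\pm\eta\big(W_{ui}(\cdot,y)-\mathbb E_{x\sim\pi_u}W_{ui}(x,y)\big)$, for every possible $(i,s_i,y)$;
3. the item tests $(i,s_i)\mapsto\frac1{(\lambda^2+\varepsilon)k}\sum_{j=1}^kW_{u_ji}(x_j,\cdot)$, for every $k$-tuple of triples (user $u_j$, state, type $x_j$).

There are at most $M$ of these tests, and the family does not depend on the actual states or types.

Averaging the score bounds for the first kind over the actual items gives
$$
2\,\mathbb E_{u,i}A_{ui}(\theta_u)\le a+\mathbb E_{u,i}\|A_{ui}\|^2. \tag{8}
$$

Next write $\mathbb E_uW_{ui}(\theta_u,\cdot)=w_i^0+w_i^1$, where $w_i^0=\mathbb E_u\mathbb E_{x\sim\pi_u}W_{ui}(x,\cdot)$. The operator $F^*_{uir}$ annihilates constants, so $w_i^0=\mathbb E_{u,r}F_{uir}^*B_{uir}$. For a unit vector $h$, definition (1) gives
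$$
\langle w_i^0,h\rangle=\mathbb E_{u,r}\langle B_{uir},F_{uir}h\rangle\le\lambda\big(\mathbb E_{u,r}\|B_{uir}\|^2\big)^{1/2}.
$$
Thus $\|w_i^0\|^2\le\lambda^2\mathbb E_{u,r}\|B_{uir}\|^2\le Q_i$.

The tests of the second kind and (7) give $2\eta|w_i^1(y)|\le a+2\eta^2q^2Q_i$. Using $Q_i\le q$ and $a\le a_*$,
$$
w_i^1(y)^2\le\frac{a^2}{2\eta^2}+2\eta^2q^5Q_i\le\frac{\varepsilon^4}2(a+Q_i).
$$
Consequently,
$$
\|w_i^0+w_i^1\|^2\le(1+\varepsilon^2)\|w_i^0\|^2+2\varepsilon^{-2}\|w_i^1\|^2\le\lambda^2\mathbb E_{u,r}\|B_{uir}\|^2+2\varepsilon^2Q_i+\varepsilon^2a. \tag{9}
$$

Now draw $k$ users independently and uniformly, with their actual states and types. The average $\frac1k\sum_jW_{u_ji}(\theta_{u_j},\cdot)$ has mean $w_i^0+w_i^1$. By (7), its total variance is at most $2q^3Q_i/k\le\varepsilon^2Q_i$. Average the score bounds for the third kind over this draw and use (9):
$$
\begin{aligned}
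2\,\mathbb E_{u,i}W_{ui}(\theta_u,\theta_i)&\le(\lambda^2+\varepsilon)a+\frac{\lambda^2\mathbb E_{u,i,r}\|B_{uir}\|^2+3\varepsilon^2Q+\varepsilon^2a}{\lambda^2+\varepsilon}\\
&\le(\lambda^2+2\varepsilon)a+\mathbb E_{u,i,r}\|B_{uir}\|^2+3\varepsilon Q .
\end{aligned}
$$
Substitute this and (8) into (6). The terms in $Q$ cancel, leaving $\gamma D_\tau(\psi)\le(1+\lambda^2+2\varepsilon)a$. Since $1/\gamma\le1+5\varepsilon$, $\lambda\le1$ and $\varepsilon\le1/13$, we get $D_\tau(\psi)\le\mu a$. ∎

**Lemma 2.** *Let $\rho=1-1/n$. For each bounded test $\psi$, time $t$ and $L>0$, with probability at least $1-e^{-L}$,*
$$
\mathrm{sc}_t(\psi)\le\frac{64qL}{\varepsilon n}+\frac1n\sum_{\tau=1}^t\rho^{t-\tau}D_\tau(\psi).
$$

*Proof.* Write $\nu_u=\|\psi_u\|^2$ and $\sigma_u=2\psi_u(\theta_u)-\nu_u$. Then $|\sigma_u|+\varepsilon\nu_u\le4\sqrt{q\nu_u}\le4q$. Put
$$
w_\tau=\rho^{t-\tau},\qquad v_\tau=\varepsilon w_\tau(1-w_\tau),\qquad Y_\tau=\sum_u\big(w_\tau\sigma_u(\tau)+v_\tau\nu_u(\tau)\big),
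$$
so that $Y_t=n\,\mathrm{sc}_t(\psi)$.

Condition on $\mathcal F_{\tau-1}$. Let $(\sigma,\nu)$ and $(\sigma',\nu')$ be the values at $u_\tau$ before and after step $\tau$. The user $u_\tau$ is uniform, $\rho w_\tau=w_{\tau-1}$, and $\rho v_\tau-v_{\tau-1}=-\varepsilon\rho w_\tau^2/n$. Hence
$$
\mathbb E[Y_\tau-Y_{\tau-1}]=w_\tau D_\tau-\varepsilon w_\tau^2\,(\mathbb E\nu'+\rho\,\mathbb E\nu).
$$
The only random part of this increment is $X=w_\tau(\sigma'-\sigma)+v_\tau(\nu'-\nu)$. It satisfies $|X|\le8q$ and $X^2\le32qw_\tau^2(\nu'+\nu)$.

Take $\beta=\varepsilon/(64q)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\rho\ge1/2$, we obtain
$$
\ln\mathbb Ee^{\beta(Y_\tau-Y_{\tau-1})}\le\beta\,\mathbb E[Y_\tau-Y_{\tau-1}]+\beta^2\mathbb EX^2\le\beta w_\tau D_\tau .
$$
Therefore $\exp\big(\beta Y_\tau-\beta\sum_{j\le\tau}w_jD_j\big)$ is a supermartingale.

The initial states are fixed, so the summands of $Y_0$ are independent. Each has mean at most $-(1-\varepsilon)w_0\nu_u$ and second moment at most $16qw_0^2\nu_u$. The same inequality gives $\mathbb Ee^{\beta Y_0}\le1$. Markov's inequality completes the proof. ∎

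We now combine the two lemmas. Set
$$
\Gamma=\frac{4q}{a_*},\qquad J=\lceil e^2\Gamma\Delta+\ln(qn)\rceil,\qquad L=(J+2)\ln(2TM)+K,\qquad\delta=\frac{64qL}{\varepsilon n}.
$$
Define $a_t=\delta+\frac\mu n\sum_{\tau=1}^t\rho^{t-\tau}a_{\tau-1}$. Equivalently, $a_0=\delta$ and $a_t=(1+\frac{\mu-1}n)a_{t-1}+\frac\delta n$. This sequence increases, and for an absolute constant $C_1$,
$$
\bar a:=a_T+\frac1n\le7\Delta\delta\,e^{\lambda^2\Delta}\le C_1(qb\Delta\ln n)^{C_1}\frac{(K+1)e^{\lambda^2\Delta}}n. \tag{10}
$$
If $a_T>a_*/2$, then (10) makes the right side of (2) at least $1$ for a large enough $C$. We may therefore assume $a_T\le a_*/2$.

**Lemma 3.** *For every test $\psi$ and $t\le T$, we have $\Pr[\mathrm{sc}_t(\psi)>\bar a]\le e^{-K}/(nM)$.*

*Proof.* Let $E_j(t)=q(\Gamma t/n)^j/j!$, with $E_0=q$. Let $p_j$ be the supremum of $\Pr[\mathrm{sc}_t(\psi)>a_t+E_j(t)]$ over all user and item tests and all $t\le T$. Scores are at most $q$, so $p_0=0$.

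To bound $p_{j+1}$, it suffices to consider a bounded test $\psi$. Outside an event of probability $TMp_j$, the following holds for every $\tau\le t$: all tests supplied by Lemma 1 have score at most $a_{\tau-1}+E_j(\tau-1)$ at time $\tau-1$. In that case
$$
D_\tau(\psi)\le\mu a_{\tau-1}+\Gamma E_j(\tau-1).
$$
If $E_j(\tau-1)\le a_*/2$, this follows from Lemma 1 and $\mu\le\Gamma$. Otherwise it follows from $D_\tau\le2q$.

Since $\frac\Gamma n\sum_{\tau=1}^tE_j(\tau-1)\le E_{j+1}(t)$, Lemma 2 gives $p_{j+1}\le e^{-L}+TMp_j$. Hence
$$
p_J\le e^{-L}(2TM)^J\le\frac{e^{-K}}{nM}.
$$
Finally, $E_J(t)\le q(e\Gamma\Delta/J)^J\le qe^{-J}\le1/n$. ∎

**Completing the proof.** Let $\hat r_{ui}$ be the prediction that step $t+1$ would make on $(u,i)$. Define
$$
\zeta_{ui}(x)=-\mathbb E_r\big[\ell(\hat r_{ui},r)f_{uir}(x,\theta_i)\big].
$$
Then $\zeta_{ui}\in H_u$ and $\|\zeta_{ui}\|^2\le q$. Given $\mathcal F_t$, the expected loss is at least $\mathcal L_0-\mathbb E_{u,i}\zeta_{ui}(\theta_u)$.

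For each possible value of $(g,i,s_i,\theta_i)$, the map $(u,s_u)\mapsto\sqrt{\bar a/q}\,\zeta_{ui}$ is a user test. There are at most $M$ such tests. If all have score at most $\bar a$, then $\mathbb E_u\zeta_{ui}(\theta_u)\le\sqrt{q\bar a}$ for every $i$.

Apply Lemma 3 and take a union bound over these tests and all $2^K$ advice strings. With probability at least $1-1/n$, the bound holds for every string, and hence for the one actually supplied. Averaging over the seed gives $\mathrm{Adv}_t\le\sqrt{q\bar a}+1/n$. Together with (10), this proves (2). ∎

### A.2 Proof of Theorem 2

Here $c$ and $C$ denote positive constants that depend only on the rating model. Put $\omega=K/n$, $\epsilon_n=n^{-1/3}$ and $\Lambda_t=e^{\lambda^2t/n}$. We will choose $c_0\le1$. Then $T_1\le n\ln(n/K)/\lambda^2$ and $\Lambda_{T_1}=(1+o(1))c_0/\omega\to\infty$.

Call the types *typical* if all empirical type frequencies are within $\epsilon_n$ of their priors. This has probability $1-o(1)$. We first condition on typical types and use exact arithmetic.

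**Notation.** Equip $\mathbb R^{2n}$ with $\langle z,z'\rangle=\frac1{2n}\sum_vz_vz'_v$. Define the symmetric operator $\mathbf F$ by
$$
(\mathbf Fz)_u=\mathbb E_if(\theta_u,\theta_i)z_i,\qquad(\mathbf Fz)_i=\mathbb E_uf(\theta_u,\theta_i)z_u .
$$
Let $\Pi$ be the projection that averages over entities of the same side and type, so $\mathbf F=\Pi\mathbf F\Pi$. Let $\mathbf e$ have entries $\phi(\theta_u)$ and $\chi(\theta_i)$. Typicality gives
$$
\|\mathbf F\|\le\lambda+C\epsilon_n,\qquad\|\mathbf F\mathbf e-\lambda\mathbf e\|\le C\epsilon_n,\qquad\|\mathbf e\|=1+o(1).
$$
We track
$$
S=\|z\|^2,\qquad V=\|\Pi z\|^2,\qquad\Phi=\frac1{2n}\sum_vz_v^4,\qquad R=\langle z,\mathbf Fz\rangle=\mathbb E_{u,i}f(\theta_u,\theta_i)z_uz_i .
$$
Initially $S\le C$, $V\le C\omega$, $\Phi\le Cn$ and $R=0$.

**One step.** Put $\xi=\lambda\bar r$. Then $|\xi|=\|F_{uir}\|\le1$. By balance and typicality, the mean of $\xi^2$ given either endpoint is $\lambda^2+O(\epsilon_n)$.

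The increment $h=\xi(z_i\mathbf 1_u+z_u\mathbf 1_i)$ has mean $\lambda\mathbf Fz/n$. Every type class has at least $cn$ members, so $\|\Pi h\|^2\le C(z_u^2+z_i^2)/n^2$. With primes denoting the next step, conditionally on $z$ and for large $n$,
$$
\mathbb ES'^2\le\Big(1+\frac{2\lambda^2+C\epsilon_n}n\Big)S^2+\frac{CSV}n+\frac{C\Phi}{n^2}, \tag{11}
$$
$$
\mathbb E\Phi'\le\Big(1+\frac{3\lambda^2}{2n}\Big)\Phi+\frac{CS^2}n, \tag{12}
$$
$$
\mathbb EV'^2\le\Big(1+\frac{4\lambda^2+C\epsilon_n}n\Big)V^2+\frac{CVS}{n^2}+\frac{CS^2}{n^3}, \tag{13}
$$
$$
\mathbb ER'\ge R+\frac{2\lambda}n\|\mathbf Fz\|^2-\frac{CS}{n^2}. \tag{14}
$$

For (11), we have $S'-S=\big(4\xi z_uz_i+\xi^2(z_u^2+z_i^2)\big)/(2n)$. Its mean is $\big(2\lambda R+(\lambda^2+O(\epsilon_n))S\big)/n$, where $R\le CV$. Its second moment is at most $C\Phi/n^2$.

For (12), expand the fourth powers. The terms in $\xi^4$ contribute at most $(\lambda^2+C\epsilon_n)\Phi/n$, because $\xi^4\le\xi^2$. Since $u$ and $i$ are independent, the other terms contribute at most $C(\Phi^{3/4}S^{1/2}+S^2)/n$. Young's inequality bounds this by $(\lambda^2\Phi/4+CS^2)/n$.

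For (13), write $V'-V=2\langle\Pi z,\Pi h\rangle+\|\Pi h\|^2$. Its mean is at most $2\lambda\|\mathbf F\|V/n+CS/n^2$. Its second moment is at most $CVS/n^2+C\Phi/n^4$, and $\Phi\le2nS^2$.

For (14), use $R'-R=2\langle\mathbf Fz,h\rangle+\langle\Pi h,\mathbf F\Pi h\rangle$.

**The norm.** We claim that $\mathbb ES_t^2\le A^2\Lambda_t^2$ for all $t\le T_1$, for a suitable constant $A\ge1$. Assume this at all times $\tau<t$. In this step $C$ does not depend on $A$ or $c_0$.

By (12), $\mathbb E\Phi_\tau\le Cn\Lambda_\tau^{3/2}+CA^2\Lambda_\tau^2$. Next put $y_\tau=\mathbb EV_\tau^2/(A\omega\Lambda_\tau^2)^2$. By (13), Cauchy–Schwarz and $1/n\le\omega$,
$$
1+y_{\tau+1}\le(1+y_\tau)\Big(1+\frac{C(\epsilon_n+\Lambda_\tau^{-1})}n\Big).
$$
Since $y_0\le C$ and $T_1=O(n\ln n)$, it follows that $y_\tau\le C$. Now (11) gives
$$
\frac{\mathbb ES_t^2}{\Lambda_t^2}\le C+\frac Cn\sum_{\tau<t}\Big(A^2\epsilon_n+A^2\omega\Lambda_\tau+\Lambda_\tau^{-1/2}+\frac{A^2}n\Big)\le C+CA^2\big(c_0+o(1)\big).
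$$
Choosing $A$ large and $c_0$ small closes the induction.

**The signal.** By Jensen's inequality,
$$
\mathbb E\|\mathbf Fz_\tau\|^2\ge\|\mathbf F\,\mathbb Ez_\tau\|^2\ge\frac{\langle z_0,\mathbf F(I+\lambda\mathbf F/n)^\tau\mathbf e\rangle^2}{\|\mathbf e\|^2}.
$$
Telescoping against $(1+\lambda^2/n)^\tau\mathbf e$ shows that $\mathbf F(I+\lambda\mathbf F/n)^\tau\mathbf e=\Lambda_\tau(\lambda\mathbf e+\mathbf e')$. Here $\mathbf e'$ lies in the range of $\Pi$ and has norm $O(\epsilon_n\ln n)$. Since $V_0\le C\omega$,
$$
\mathbb E\|\mathbf Fz_\tau\|^2\ge\Lambda_\tau^2\big(\lambda^2\langle z_0,\mathbf e\rangle^2-o(\omega)\big).
$$

For either initialization, $\langle z_0,\mathbf e\rangle^2$ is always at most $C\omega$, and its mean over the types is at least $\omega/4$. Average over typical types and sum (14). The positive terms total at least $c\,\omega\Lambda_{T_1}^2$, and the negative terms total at most $C\Lambda_{T_1}/n$. Thus there are constants $c_3,C_3>0$ with
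$$
\mathbb E[R_{T_1};\text{typical}]\ge c_3/\omega,\qquad\mathbb E[S_{T_1}^2;\text{typical}]\le C_3/\omega^2 .
$$

**The prediction.** Clipping cannot increase the squared loss, and $\mathbb E_{u,i}z_u^2z_i^2\le S^2$. Given the types and $z$, the prediction (4) therefore improves on the constant $m$ by at least
$$
m(1-m)\big(2c_1\omega R-c_1^2\omega^2S^2\big).
$$
Take $c_1=c_3/C_3$. The loss is bounded, so atypical types cost $o(1)$. The advantage is then at least $m(1-m)c_3^2/C_3-o(1)$ for every $t\ge T_1$.

**Finite precision.** Store each scalar in $[-n^4,n^4]$ to precision $n^{-D}$, where $D=\lambda^{-2}+8$. By the norm bound and Markov's inequality, the exact trajectory stays in this interval with probability $1-o(1)$.

On that event, the rounding errors are dominated by a process that starts at $n^{-D}$ and replaces both errors at a rated pair by their sum plus $n^{-D}$. Its expected total at time $T_1$ is at most $e^{T_1/n}(2n+2T_1)n^{-D}\le n^{-6}$. So with probability $1-o(1)$ all errors are at most $n^{-5}$, and every prediction changes by $o(1)$. The states use $O(\log n)$ bits. ∎

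### A.3 Proof of Theorem 3

(a) Each rating is a linear equation over $\mathbb F_2$ in the $2nd$ hidden bits. Its coefficient vector is determined by the public pair $(u,i)$, so these vectors are i.i.d.

Gaussian elimination predicts correctly whenever the next vector lies in the span of the earlier ones. Among any $t+1$ vectors, at most $2nd$ lie outside the span of the others. By exchangeability, the error probability is at most $2nd/(t+1)\le2d/\Delta$.

(b) Write $\chi_{\mathbf a}(x)=(-1)^{\mathbf a^\top x}$. The tags are nonzero, so the model is balanced with $P^0_{ui}$ uniform, and
$$
f_{uir}(x,y)=(-1)^r\chi_{\mathbf a_i}(x)\chi_{\mathbf a_u}(y).
$$
Thus $F_{uir}^*F_{uir}$ is the orthogonal projection onto $\chi_{\mathbf a_u}$. The characters are orthonormal and the tags are equally frequent, so the average of these projections has norm $1/(2^d-1)$. The other side is symmetric. Hence $\lambda^2=1/(2^d-1)$ and $q=2^d$.

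Apply Theorem 1 with the zero-one loss, for which $\mathcal L_0=1/2$, and with $\Delta=\frac14(2^d-1)\ln n$. It gives
$$
\mathrm{Adv}_t\le C\,(n^{3c}\ln^2n)^C\sqrt{2n^{1/2}\,n^{1/4}/n}=n^{3cC-1/8+o(1)} .
$$
This tends to zero for $c=1/(30C)$. ∎
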